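# WHEN THE SEQUENTIAL BOOTSTRAP SELECTS THE SAME CLASSIFIER AS EFRON'S

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Rao, Pathak and Koltchinskii read a sequential bootstrap sample and an ordinary one from a single sequence of draws, and showed that the two empirical measures are within $O_p(n^{-3/4})$ over a Donsker class. We determine how far closeness can be improved to equality for rules that minimize a zero-one loss, with ties broken in a fixed order. For every data set and every class with $K$ error patterns, the two resamples select different patterns with probability at most $Cn^{-1/4}\log K$. Examples give matching lower bounds for large $n$. The worst case probability has order $\min(1,n^{-1/4}\log K)$ over classes with at most $K$ patterns, and order $\min(1,dn^{-1/4}\log n)$ over classes of VC dimension at most $d$. For threshold classifiers with a continuous covariate and independent fair labels, the unconditional probability is asymptotic to $\kappa n^{-1/4}\log n$, with an explicit $\kappa\simeq .085$. The upper bound fails for squared error loss.

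*Keywords and phrases:* sequential resampling, empirical risk minimization, noise stability, halving algorithm, Poissonization, lower bounds

*AMS subject classification:* Primary 62G09; Secondary 62H30, 60G50

## 1. INTRODUCTION

Let $X_1,\dots,X_n$, $n\ge2$, be the observed data, and let $I_1,I_2,\dots$ be independent uniform draws from $[n]=\{1,\dots,n\}$, independent of the data. Write $\hat P_{n,j}$ for the empirical measure of $X_{I_1},\dots,X_{I_j}$. Efron's (1979) bootstrap keeps the first $n$ draws. The sequential bootstrap of Rao, Pathak and Koltchinskii (1997) keeps the first $N$, where draw $N+1$ produces the $(m+1)$st distinct index and $m=\lfloor n(1-e^{-1})\rfloor$. For i.i.d. data and a Donsker class $\mathcal F$, those authors proved that

$$\|\hat P_{n,N}-\hat P_{n,n}\|_{\mathcal F}=O_p(n^{-3/4}).\tag{1.1}$$

When a statistic chooses among candidates, one can ask for more: that both resamples make the same choice.

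As an example, let $X_i=(U_i,\sigma_i)$ consist of a real covariate and a label $\pm1$, and choose the threshold classifier with the fewest errors on the resample. Neighbouring thresholds have risks that typically differ by $O(1/n)$, far less than the error in (1.1). So (1.1) does not tell us whether the choice survives the passage from $n$ to $N$ draws.

In general, suppose the candidates have $K$ different patterns of errors on the data. Let $T_j$ be the pattern with the fewest errors on the first $j$ draws, ties being broken in a fixed order. We prove that, conditionally on any data,

$$\mathbb P(T_N\ne T_n)\le Cn^{-1/4}\log K\tag{1.2}$$

with a universal constant (Theorem 3.1). No Donsker or margin condition is needed.

We then show that (1.2) cannot be improved. For thresholds with a continuous covariate and independent fair labels, the unconditional probability satisfies

$$\mathbb P(T_N\ne T_n)\sim\kappa\, n^{-1/4}\log n,\qquad \kappa=\frac{(2e-4)^{1/4}\,\Gamma(3/4)}{(2\pi)^{3/2}}\tag{1.3}$$

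(Theorem 4.1). Products of such examples match (1.2), truncated at one, for every $K$ and all large $n$ (Theorem 4.2). Hence agreement has probability tending to one uniformly over classes with at most $K$ patterns if and only if $\log K=o(n^{1/4})$. For VC dimension at most $d$, the condition is $d=o(n^{1/4}/\log n)$.

Later work on the sequential bootstrap includes the study of second-order correctness by Babu, Pathak and Rao (1999) and the numerical comparisons of Shoemaker and Pathak (2001). Peng (2025) found experimentally that mean out-of-bag diagnostics of tree ensembles hardly change when one scheme replaces the other.

The closest theory known to us concerns stability under perturbation.

- Caponnetto and Rakhlin (2006) showed that the almost-minimizers of empirical risk over a Donsker class have $L_2$-diameter tending to zero. This gives closeness of minimizers, but not equality.
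- For independent fair bits under noise of rate $\varepsilon$, Peres (2004) bounded the probability that one linear comparison changes by $O(\sqrt\varepsilon)$. Kane (2014) obtained $O(\sqrt{\varepsilon\log K})$ for an intersection of $K$ half-spaces. That controls whether one given candidate wins, and a union bound over candidates costs a factor $K$.
- Black and Criado (2024) bounded by $O(n)$ the expected number of optimal vertices of a polytope with vertices in $\{0,1\}^n$ as a Gaussian objective is rotated.

The point of (1.2) is that all candidates are controlled together at the cost $\log K$, whatever the ambient dimension.

## 2. MINIMUM RISK RULES UNDER SEQUENTIAL RESAMPLING

Identify a candidate with the set $y\subset[n]$ of observations on which it errs. This gives a family $\mathcal Y$ of $K$ sets, on which we fix a linear order. The family and the order may depend on the data, but not on the draws.

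For $w\in\{0,1,\dots\}^n$ put $w(y)=\sum_{i\in y}w_i$. Say that $y$ *beats* $z$ at $w$ if $w(y)<w(z)$, or if $w(y)=w(z)$ and $y$ precedes $z$. Let $T(w)$ be the set that beats all others. Then $T_j$ is the value of $T$ at the multiplicities of the first $j$ draws.

Let $e_i$ be the $i$th unit vector. Call $i$ *pivotal* at $w$ if $y'=T(w+e_i)$ differs from $y=T(w)$, and in that case put $\ell_i=|y\triangle y'|$. Define

$$h(w)=\#\{i\text{ pivotal at }w\},\qquad \Lambda(w)=\sum_{i\text{ pivotal at }w}\ell_i^{-1/2}.$$

For a pivotal $i$ we have

$$i\in y\setminus y',\qquad w(y')\le w(y)+1,\qquad |y\setminus y'|\le h(w).\tag{2.1}$$

The first two statements hold because one added draw reverses the comparison of $y$ and $y'$. The third holds because a draw at any other index of $y\setminus y'$ reverses it as well.

The rates have a simple informal explanation. The two resamples differ in a fraction $\varepsilon\approx n^{-1/2}$ of their draws, so a close comparison involving many observations is reversed with probability about $\sqrt\varepsilon$. A choice among $K$ sets can contain $\log_2K$ independent comparisons. The next section proves that no family is worse than this, up to a constant.

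Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\|\cdot\|$ is the $L_2$-norm of a random variable.

## 3. MATHEMATICAL JUSTIFICATION: EXACT AGREEMENT WITH A RANDOM SAMPLE SIZE

In this section the data are fixed. We assume $K\ge2$, since the case $K=1$ is trivial. The first lemma supplies the factor $\log K$. Its proof runs the halving algorithm of learning theory (see Littlestone (1988)) in random order, and gives more weight to early mistakes.

**Lemma 3.1.** There are vectors $v(y)\in[0,\sqrt\pi]^n$, $y\in\mathcal Y$, such that

$$\sum_i v_i(y)^2\le4\log_2K\tag{3.1}$$

and, whenever $i\in y\triangle y'$,

$$v_i(y)+v_i(y')\ge\sqrt{\pi/|y\triangle y'|}.\tag{3.2}$$

**Proof:** Call $(S,i)$ a *mistake for $y$* if at most half of the sets $z\in\mathcal Y$ with $z\cap S=y\cap S$ agree with $y$ at $i$. This is impossible for $i\in S$. Let $\tau_1,\dots,\tau_n$ be independent standard exponential variables, and let $S_t=\{j:\tau_j<t\}$. Put

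$$q_i(t,y)=\mathbb P\{(S_t,i)\text{ is a mistake for }y\},\qquad v_i(y)=\int_0^\infty t^{-1/2}q_i(t,y)\,dt .$$

By independence, $q_i(t,y)=e^{-t}\,\mathbb P\{(S_t\setminus\{i\},i)\text{ is a mistake for }y\}$. Hence $v_i(y)\le\sqrt\pi$, and

$$p_i:=\int_0^\infty q_i(t,y)\,dt=\mathbb P\{(S_{\tau_i},i)\text{ is a mistake for }y\}.$$

Reveal the coordinates of $y$ in the order of the $\tau_i$. Each mistake at least halves the collection of sets consistent with what has been revealed, and $y$ always stays in that collection. Thus $\sum_ip_i\le\log_2K$. Since $0\le q_i\le1$ and $t^{-1/2}$ decreases, $v_i(y)\le\int_0^{p_i}t^{-1/2}dt=2\sqrt{p_i}$. This proves (3.1).

With probability $e^{-t|y\triangle y'|}$ the set $S_t$ misses $y\triangle y'$. The consistent collections for $y$ and $y'$ then coincide, so for $i\in y\triangle y'$ the pair $(S_t,i)$ is a mistake for at least one of them. Therefore $q_i(t,y)+q_i(t,y')\ge e^{-t|y\triangle y'|}$, and integration gives (3.2). ∎

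Let $W_t$ be a vector of $n$ independent Poisson processes of rate one, and put $Y_t=T(W_t)$. We shall use the identity

$$\mathbb E\,g(W_s+e_i)=s^{-1}\,\mathbb E[W_{s,i}\,g(W_s)].\tag{3.3}$$

Because $N$ depends on the draws, our estimates have to carry a weight. Call a positive function $\varphi$ *regular* if $|\log\varphi(w+e_i)-\log\varphi(w)|\le n^{-1/2}$ for all $w$ and $i$. The next lemma bounds a weighted form of the boundary measure $\mathbb E\sqrt h$ used by Talagrand (1993).

**Lemma 3.2.** Let $s\in[1/2,3/2]$, let $\varphi$ be regular, and put $\Phi=\varphi(W_s)$. For all $t\ge s$,

$$\mathbb E[\Phi\Lambda(W_t)]\le C\|\Phi\|\log K,\qquad \mathbb E[\Phi\sqrt{h(W_t)}]\le C\|\Phi\|\log K .\tag{3.4}$$

**Proof:** Put $V_i(y)=v_i(y)$ for $i\in y$, and $V_i(y)=-v_i(y)$ otherwise. Fix a vector $u$ of nonnegative integers, and let $g_i(w)=\varphi(w)V_i(T(w+u))$. By (3.3),

$$\sum_i\mathbb E[g_i(W_s)-g_i(W_s+e_i)]\le2\|\Phi\|\,\|U^+\|,\qquad U=\max_y\sum_iV_i(y)(s-W_{s,i}).\tag{3.5}$$

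By Lemma 3.1,

$$\mathbb Ee^U\le\sum_y\exp\Big\{s\sum_i\big(e^{-V_i(y)}-1+V_i(y)\big)\Big\}\le K^C,$$

so that $\|U^+\|\le C\log K$.

Write $y=T(w+u)$. If $i$ is pivotal at $w+u$, with new minimizer $y'$, then (2.1) and (3.2) give

$$g_i(w)-g_i(w+e_i)=\varphi(w)v_i(y)+\varphi(w+e_i)v_i(y')\ge e^{-1}\varphi(w)\ell_i^{-1/2}.$$

For any other $i$ the difference is at least $-2n^{-1/2}\varphi(w)v_i(y)$. By (3.1) and the Cauchy–Schwarz inequality, these latter terms sum to at least $-4\varphi(w)\sqrt{\log_2K}$. Hence (3.5) gives $\mathbb E[\Phi\Lambda(W_s+u)]\le C\|\Phi\|\log K$. Averaging over the independent increment $u=W_t-W_s$ proves the first bound.

For the second, let

$$Z=\max_{y,z}\big\{W_t(y)-W_t(z)-t(e-1)|y\setminus z|+t(1-e^{-1})|z\setminus y|\big\}.$$

The exponential of each expression in braces has mean one. So $Z\ge0$ (take $y=z$) and $\mathbb EZ\le2\log K$. If $i$ is pivotal at $W_t$, then (2.1) and $t\ge1/2$ imply

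$$|y'\setminus y|\le e|y\setminus y'|+4(Z+1),\qquad\text{and so}\qquad \ell_i\le4(h+Z+1).$$

Thus $\Lambda\ge h/(2\sqrt{h+Z+1})$. Considering the cases $h\ge Z+1$ and $h<Z+1$ separately, we get $\sqrt h\le3\Lambda+\sqrt{Z+1}$. Multiply by $\Phi$, and apply the first bound and the Cauchy–Schwarz inequality. ∎

The following is a vector-valued version of a known type of isoperimetric inequality for Poisson measures (cf. Bobkov and Götze (1999)). The semigroup argument follows Ledoux (1994).

**Lemma 3.3.** For all $w$ and $r>0$,

$$1-\sum_z\mathbb P\{T(w+W_r)=z\}^2\le2\sqrt{2r}\;\mathbb E\sqrt{h(w+W_r)} .$$

**Proof:** Let $f(x)$ be the unit vector of $\mathbb R^{\mathcal Y}$ indexed by $T(x)$. Write $Q_uf(x)=\mathbb Ef(x+W_u)$, $D_if(x)=f(x+e_i)-f(x)$ and $|Df|^2=\sum_i|D_if|^2$. Then $|Df|^2=2h$. Differentiating $Q_{r-u}|Q_uf|^2$ in $u$ gives

$$1-|Q_rf|^2=\int_0^rQ_{r-u}|DQ_uf|^2\,du .$$

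By (3.3), $D_iQ_uf(x)=u^{-1}\mathbb E[f(x+W_u)(W_{u,i}-u)]$, so Bessel's inequality yields $|DQ_uf|\le u^{-1/2}$. Also $|DQ_uf|\le Q_u|Df|$. The integrand is therefore at most $u^{-1/2}Q_r|Df|$, and the lemma follows. ∎

We now pass to a whole interval of time. Counting all jumps of $Y_t$ would be wasteful, since two nearly tied sets may exchange the lead many times. We count only the short jumps, and show that a long jump leaves the future minimizer uncertain.

**Lemma 3.4.** With $s$ and $\Phi$ as in Lemma 3.2, for every $\varepsilon>0$,

$$\mathbb E[\Phi;\ Y\text{ is not constant on }[s,s+\varepsilon]]\le C\|\Phi\|\sqrt\varepsilon\log K .$$

**Proof:** We may assume $\sqrt\varepsilon\log K\le1/8$. Then $\varepsilon<1$ and $\log K\le1/(8\varepsilon)$. Call $y$ *admissible* if

$$\sqrt{|y\setminus z|}\le\sqrt{|z\setminus y|}+\varepsilon^{-1/2}\quad\text{for all }z\in\mathcal Y.\tag{3.6}$$

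Call a jump from $y$ to $y'$ *short* if $|y\triangle y'|<5/\varepsilon$, and *long* otherwise. Let $\rho$ be the first jump time of $Y$ after $s$. The event in the lemma is covered by three events:

- $E_1$: $Y_t$ is inadmissible for some $t\ge1/2$.
- $E_2$: there is a short jump in $(s,s+\varepsilon]$.
- $E_3$: $\rho\le s+\varepsilon$, and the jump at $\rho$ is long and joins two admissible sets.

*The event $E_1$.* Suppose $y,z$ violate (3.6), and put $a=|z\setminus y|$, $b=|y\setminus z|$. The infimum over $\theta\ge0$ of $\lambda(\theta)=a(e^\theta-1)+b(e^{-\theta}-1)$ is $-(\sqrt b-\sqrt a)^2<-1/\varepsilon$. Choose $\theta\ge0$ with $\lambda(\theta)\le-1/\varepsilon$. The mean one martingale

$$\exp\{\theta(W_t(z)-W_t(y))-t\lambda(\theta)\}$$

is at least $e^{1/(2\varepsilon)}$ whenever $Y_t=y$ and $t\ge1/2$. By the maximal inequality, $\mathbb P(E_1)\le Ke^{-1/(2\varepsilon)}\le C\varepsilon$. Hence $\mathbb E[\Phi;E_1]\le C\|\Phi\|\sqrt\varepsilon$.

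*The event $E_2$.* Short jumps occur at rate at most $\sqrt{5/\varepsilon}\,\Lambda(W_t)$. By Lemma 3.2,

$$\mathbb E[\Phi;E_2]\le\sqrt{5/\varepsilon}\int_s^{s+\varepsilon}\mathbb E[\Phi\Lambda(W_t)]\,dt\le C\|\Phi\|\sqrt\varepsilon\log K .$$

*The event $E_3$.* Let $A,B$ be independent Poisson variables whose means $\alpha,\beta$ satisfy $\sqrt\beta\le\sqrt\alpha+\sqrt2$. Then

$$\mathbb P(B\le A)\ge c,\qquad\text{and}\qquad \mathbb P(B<A)\ge c\ \text{ if }\alpha\ge1.\tag{3.7}$$

To see this, take $\beta=(\sqrt\alpha+\sqrt2)^2$, as monotonicity permits. Both probabilities are continuous and positive in $\alpha$ on the stated ranges. As $\alpha\to\infty$, they tend to the probability that a standard normal variable exceeds $2$.

On $E_3$ write $y=Y_{\rho-}$ and $y'=Y_\rho$. Given the past at time $\rho$, the vector $\xi=W_{s+2\varepsilon}-W_\rho$ has independent Poisson coordinates with a common mean in $[\varepsilon,2\varepsilon]$. We claim that every $z$ has conditional probability at least $c$ of being beaten at time $s+2\varepsilon$.

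If $z\ne y'$, then $y'$ still beats $z$ provided $\xi(y'\setminus z)\le\xi(z\setminus y')$. This has probability at least $c$, by (3.6) for $y'$ and (3.7).

If $z=y'$, then $y$ beats $y'$ again provided $\xi(y\setminus y')<\xi(y'\setminus y)$. Here $\varepsilon|y'\setminus y|\ge1$, since otherwise (3.6) gives $\varepsilon|y\setminus y'|<4$ and the jump is short. So (3.6) for $y$ and the second part of (3.7) apply. The claim is proved.

Let $(\mathcal A_t)$ be the filtration of $W$. The process

$$G_t=1-\sum_z\mathbb P(Y_{s+2\varepsilon}=z\mid\mathcal A_t)^2$$

is a bounded nonnegative supermartingale, and the claim gives $G_\rho\ge c$ on $E_3$. By optional stopping at $\rho\wedge(s+\varepsilon)$ and Lemma 3.3,

$$c\,\mathbb P(E_3\mid\mathcal A_s)\le G_s\le4\sqrt\varepsilon\;\mathbb E\big[\sqrt{h(W_{s+2\varepsilon})}\mid\mathcal A_s\big].$$

Multiply by $\Phi$ and apply Lemma 3.2. ∎

**Theorem 3.1.** For every $n\ge2$ and every ordered family of $K$ subsets of $[n]$,

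$$\mathbb P(T_N\ne T_n)\le Cn^{-1/4}\log K.\tag{3.8}$$

Moreover, for $\sqrt n\le k<n$,

$$\mathbb P(T_j\ne T_n\text{ for some }j\text{ with }|j-n|\le k)\le C\sqrt{k/n}\,\log K.\tag{3.9}$$

**Proof:** Realize $I_1,I_2,\dots$ as the successive coordinates in which $W$ jumps. They are independent of the counting process $\Pi_t=\sum_iW_{t,i}$, and $Y_t=T_{\Pi_t}$.

For (3.9) we may assume $k\le n/6$. Put $s=1-3k/n$ and $\varepsilon=6k/n$. By Chebyshev's inequality, the event $\{\Pi_s\le n-k,\ \Pi_{s+\varepsilon}\ge n+k\}$ has probability at least $1/2$. It is independent of the draws, so Lemma 3.4 with $\varphi=1$ gives (3.9).

For (3.8) we may assume $n\ge16$. Each of $T_n$ and $T_N$ has the form $Y_{\tau-}$, where $\tau=\inf\{t:H(W_t)>L\}$. For $T_n$ take $H(w)=\sum_iw_i$ and $L=n$. For $T_N$ take $H(w)=\sum_i\min(w_i,1)$ and $L=m$. It suffices to bound $\mathbb P(Y_{\tau-}\ne Y_1)$ in both cases.

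The variable $H(W_t)$ is Poisson or binomial, with mean $\mu(t)=nt$ or $n(1-e^{-t})$. Thus $|\mu(1)-L|\le1$ and, for $t\in[1/2,3/2]$,

$$\mu'(t)\ge cn,\qquad \mathbb E\exp\{\pm2(H(W_t)-\mu(t))/\sqrt n\}\le C.\tag{3.10}$$

Put $s_r=1+rn^{-1/2}$, and consider the integers $r$ with $s_r\in[1/2,3/2]$. By the inequalities of Chebyshev and Chernoff, outside an event of probability $O(1/n)$ we have $|\tau-1|\le1/4$, and none of the intervals $(s_r,s_{r+1}]$ contains more than $2\sqrt n$ draws.

Suppose that these conditions hold and $Y_{\tau-}\ne Y_1$. Then $Y$ jumps at a time between $1$ and $\tau$, lying in some $(s_r,s_{r+1}]$. If $r\ge0$, then $H(W_{s_r})\le L$. If $r<0$, then $H(W_{s_r})>L-2\sqrt n$. In either case $\Phi_r\ge e^{-2}$, where

$$\Phi_r=\exp\{\pm(L-H(W_{s_r}))/\sqrt n\},$$

with the plus sign for $r\ge0$ and the minus sign for $r<0$. This is a regular function of $W_{s_r}$, and $\|\Phi_r\|\le Ce^{-c|r|}$ by (3.10). Lemma 3.4 with $\varepsilon=n^{-1/2}$ now gives

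$$\mathbb P(Y_{\tau-}\ne Y_1)\le\frac Cn+C\sum_re^{-c|r|}\,n^{-1/4}\log K,$$

which proves (3.8). ∎

*Corollary 3.1.1:* If $\mathcal Y$ has VC dimension at most $d$, then $\mathbb P(T_N\ne T_n)\le Cdn^{-1/4}\log n$.

This follows from Sauer's (1972) bound $K\le(n+1)^d$.

## 4. MATHEMATICAL JUSTIFICATION: LOWER BOUNDS FOR THE SEQUENTIAL BOOTSTRAP

Our first example uses one fixed distribution and one fixed class.

**Theorem 4.1.** Let $X_i=(U_i,\sigma_i)$ be i.i.d., where $U_i$ has a continuous distribution function and $\sigma_i$ is an independent fair sign. Consider the classifiers that predict $-1$ for $u\le\theta$ and $+1$ for $u>\theta$, with ties broken in favour of smaller thresholds. Then, with probability taken over both the data and the draws,

$$\mathbb P(T_N\ne T_n)\sim\kappa\,n^{-1/4}\log n,$$

where $\kappa$ is given in (1.3).

**Theorem 4.2.** There is an $n_0$ such that, for all $n\ge n_0$, $K\ge2$ and $d\ge1$,

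$$\max_{|\mathcal Y|\le K}\mathbb P(T_N\ne T_n)\asymp\min(1,n^{-1/4}\log K),\tag{4.1}$$

$$\max_{\mathrm{VC}(\mathcal Y)\le d}\mathbb P(T_N\ne T_n)\asymp\min(1,dn^{-1/4}\log n).\tag{4.2}$$

The maxima are over ordered families of subsets of $[n]$, the probability is over the draws, and the implied constants are universal.

The proofs rest on four lemmas. Let $a_i$ and $b_i$ be the multiplicities of $i$ in the first $n$ and the first $N$ draws. We call them the *weights*. The pairs $(a_i,b_i)$ are exchangeable. Call $i$ *plain* if $a_i=b_i=1$. For independent fair signs $\sigma_i$, independent of the draws, put

$$R_k=\sum_{i\le k}\sigma_ia_i,\qquad R'_k=\sum_{i\le k}\sigma_ib_i,\qquad\Delta_k=R'_k-R_k .$$

Let $B_k$ be the event that exactly one of $R_k,R'_k$ is negative. For an interval $I$ of indices, let $A(I)$ be the event that the two walks formed from the steps in $I$ have the same first minimizer, the starting position included. We abbreviate $A([i,j])$ to $A[i,j]$.

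**Lemma 4.1.** (i) The variables $\zeta_n=(N-n)/\sqrt n$ are bounded in $L_2$ and converge in law to a centered normal variable $\zeta$ with variance $e-2$.

(ii) Let $\Omega_n$ be the event that $|N-n|\le n^{3/5}$, that all weights are at most $\log n$, and that at least a quarter of the indices are plain in every interval of length at least $n^{1/5}$. Then $\mathbb P(\Omega_n^c)=O(n^{-2})$, and

$$\mathbb E[\Delta_k^2;\Omega_n]\le Ck/\sqrt n,\qquad1\le k\le n.\tag{4.3}$$

(iii) Fix $\delta>0$ and let $n^{1/2+\delta}\le k=k_n\le n$. In probability, the averages of $a_i^2$ and of $b_i^2$ over $i\le k$ tend to $2$, the fraction of plain indices among $i\le k$ tends to $e^{-1}$, and

$$\frac{\sqrt n}k\sum_{i\le k}(b_i-a_i)^2-|\zeta_n|\to0.\tag{4.4}$$

**Proof:** The variable $N+1$ is a sum of independent geometric variables with success probabilities $1-j/n\ge e^{-1}$, $0\le j\le m$. Its mean is $n+O(1)$, and its variance is

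$$n\int_0^{1-1/e}\frac{x\,dx}{(1-x)^2}+O(1)=(e-2)n+O(1).$$

(Equation (2.8) in the report version of Rao, Pathak and Koltchinskii prints $e-1$ here. The difference does not affect their rates.) Lyapunov's theorem gives (i), and Bernstein's inequality gives $\mathbb P(|N-n|>n^{3/5})\le Ce^{-cn^{1/5}}$.

Put $q=\lceil n^{3/5}\rceil$. Call the first $n-q$ draws *early* and the next $2q$ *late*. When $|N-n|\le q$, an index drawn exactly once early and never late is plain. If the two batch sizes are replaced by independent Poisson variables with the same means, the events "once early, never late" become independent over the indices, with probability tending to $e^{-1}>1/4$. By Hoeffding's inequality, each interval in (ii) then fails with probability at most $e^{-cn^{1/5}}$. Conditioning on the batch sizes multiplies this by $O(n)$. Also, a given index appears $j$ or more times in $2n$ draws with probability at most $2^j/j!$. A union bound gives $\mathbb P(\Omega_n^c)=O(n^{-2})$.

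Let $S$ count the pairs of equal late draws, so that $\mathbb ES=O(n^{1/5})$. On the permutation invariant event $\{|N-n|\le q\}$,

$$|N-n|\le\sum_{i\le n}(b_i-a_i)^2\le|N-n|+2S .$$

Exchangeability now gives (4.3), and we also obtain (4.4) for $k=n$. By Chebyshev's inequality, $n^{-1}\sum a_i^2\to2$ and $n^{-1}\#\{i:a_i=1\}\to e^{-1}$ in probability. On $\Omega_n$ the vectors $a$ and $b$ differ in at most $q$ coordinates, all bounded by $\log n$. This proves (iii) for $k=n$.

For general $k$, condition on the unordered collection of pairs. The first $k$ pairs are a sample without replacement. Each sum in (iii) has conditional mean $k/n$ times the full sum. When all weights are at most $\log n$, its conditional variance is at most $\log^2n$ times that mean. Since $k/\sqrt n\ge n^\delta$, Chebyshev's inequality finishes the proof. ∎

For an interval $I$, let $\mathcal H_I$ be the $\sigma$-field generated by the weights and by all signs other than those at the plain indices of $I$.

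**Lemma 4.2.** (i) Fix $\eta\in(0,1]$. For large $n$, if $n^{1/4}\le k\le n$ and $I\subset[1,k]$ has length at least $\eta k$, then

$$\|\mathbb P(B_k\mid\mathcal H_I)\|\le C\eta^{-1/2}n^{-1/4}.$$

(ii) $\sum_{k\le\sqrt n}\mathbb P(B_k)/k=O(n^{-1/4})$.

(iii) For fixed $\delta>0$, $n^{1/4}\,\mathbb P(B_k)\to2\kappa$ uniformly in $n^{1/2+\delta}\le k\le n$.

**Proof:** The variable $\Delta_k$ is $\mathcal H_I$-measurable. The event $B_k$ says that $R_k$ lies in a specified set of $|\Delta_k|$ consecutive integers within distance $|\Delta_k|$ of zero. Given $\mathcal H_I$, on $\Omega_n$, the variable $R_k$ is a constant plus a sum of at least $\eta k/4$ independent signs. Hence

$$\mathbb P(B_k\mid\mathcal H_I)\le C|\Delta_k|/\sqrt{\eta k}\quad\text{on }\Omega_n.\tag{4.5}$$

Together with (4.3), this proves (i).

As $\Delta_k$ is an integer, $|\Delta_k|\le\Delta_k^2$. So (4.3) and (4.5) give $\mathbb P(B_k)\le C\sqrt{k/n}$ for $k\ge n^{1/4}$. For smaller $k$ use $\mathbb P(B_k)\le\mathbb P(\Delta_k\ne0)\le Ck/\sqrt n$. Summation proves (ii).

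For (iii), take any sequence $k=k_n$ in the stated range and $I=[1,k]$. Let $g$ be the number of plain indices in $I$, and let $R^\circ$ be the contribution of the other indices to $R_k$. Given the weights, on $\Omega_n$, the vector

$$\big(n^{1/4}\Delta_k/\sqrt k,\ R^\circ/\sqrt k\big)$$

is a sum of independent centered vectors of size $O(n^{-\delta/2}\log n)$. By Lemma 4.1, its conditional variances are $|\zeta_n|+o_p(1)$ and $2-e^{-1}+o_p(1)$. Its conditional covariance has absolute value at most $k^{-1}n^{1/4}\log n\sum_{i\le k}(b_i-a_i)^2=o_p(1)$. By Lindeberg's theorem, it converges in law to

$$\big(|\zeta|^{1/2}Z_1,\ (2-e^{-1})^{1/2}Z_2\big),\tag{4.6}$$

where $Z_1,Z_2$ are standard normal and $\zeta,Z_1,Z_2$ are independent.

Let $\phi$ be the standard normal density. Among $|\Delta_k|$ consecutive integers, $|\Delta_k|/2+O(1)$ have a given parity. Also $n^{1/4}/\sqrt k\to0$ and $\Delta_k/\sqrt k\to0$ in probability. The local de Moivre–Laplace theorem therefore gives

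$$n^{1/4}\,\mathbb P(B_k\mid\mathcal H_I)=\frac{n^{1/4}|\Delta_k|}{\sqrt g}\,\phi\Big(\frac{R^\circ}{\sqrt g}\Big)+o_p(1).$$

The left side is uniformly integrable by (i), and $g/k\to e^{-1}$ in probability. Thus

$$n^{1/4}\,\mathbb P(B_k)\to\mathbb E|\zeta|^{1/2}\;\mathbb E|Z_1|\;\mathbb E\big[\sqrt e\,\phi(\sqrt{2e-1}\,Z_2)\big]=\frac{(2e-4)^{1/4}\Gamma(3/4)}{\sqrt\pi}\sqrt{\frac2\pi}\,\frac1{\sqrt{4\pi}} .$$

The right side equals $2\kappa$. ∎

The next lemma adapts the cyclic shift arguments of Spitzer (1956) and Baxter (1961). Its upper bound is essentially Baxter's count of the edges of the convex hull of a planar walk.

**Lemma 4.3.** For any two integer-valued walks $R,R'$ whose $M$ pairs of steps are exchangeable, with events defined as above,

$$\sum_{k=1}^M\frac1k\,\mathbb P\big(B_k\cap A[1,k-1]\cap A[k+1,M]\big)\le\mathbb P\big(A[1,M]^c\big)\le\sum_{k=1}^M\frac1k\,\mathbb P(B_k).$$

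**Proof:** Split the $k$th event on the left according to two common first minimizers: $r\in\{0,\dots,k-1\}$ for the steps $[1,k-1]$, and $j\in\{0,\dots,M-k\}$ for the steps $[k+1,M]$. Put the first $k$ steps in the order $r+1,\dots,k,1,\dots,r$, and insert this block after the first $j$ of the remaining steps. The partial sums of the block are

$$R_i-R_r\quad(r\le i<k),\qquad R_k+R_i-R_r\quad(0\le i\le r).$$

If $R_k\ge0$, they are all nonnegative, and the rearranged walk has first minimizer $j$. If $R_k<0$, the last is strictly the smallest, and the first minimizer is $j+k$. The same holds for $R'$. By exchangeability, the probability of the $(r,j)$ piece is at most the probability that the two first minimizers form the set $\{j,j+k\}$. Average over $r$, and sum over $j$ and $k$, to get the lower bound.

For the upper bound, interpolate linearly between the steps of $R$ and $R'$, with parameter $\theta\in[0,1]$. Add to each step its own independent uniform variable on $(0,1/M)$, the same for all $\theta$. At $\theta=0$ and $\theta=1$, the first minimizer becomes the unique minimizer. Almost surely, the sum of any nonempty set of steps vanishes for at most one $\theta$, and no two such sums vanish together.

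On $A[1,M]^c$ there is a $\theta$ at which two positions $j<j+k$ are both minimal. This requires three things:

1. The sum of the block of steps $j+1,\dots,j+k$ changes sign, at some $\theta^*\in(0,1)$.
2. At $\theta^*$, all partial sums of the block are nonnegative.
3. At $\theta^*$, the walk formed from the other steps is minimal at $j$.

By exchangeability we may move the block to the front, and condition 1 becomes $B_k$. On that event, exactly one $j$ satisfies condition 3, and exactly one of the $k$ cyclic shifts of the block satisfies condition 2. The probabilities therefore sum over $j$ to $\mathbb P(B_k)/k$. ∎

We return to the walks built from the weights and signs. They describe a minimum risk rule: for

$$y_j=\{i\le j:\sigma_i=1\}\cup\{j<i\le M:\sigma_i=-1\},\qquad0\le j\le M,\tag{4.7}$$

we have $w(y_j)-w(y_0)=\sum_{i\le j}\sigma_iw_i$. So $A[1,M]=\{T_N=T_n\}$ for this family, ordered by $j$.

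**Lemma 4.4.** Fix $\beta\in(1/2,1]$ and let $M=\lfloor n^\beta\rfloor$. Then

$$\mathbb P(A[1,M]^c)\sim(2\beta-1)\,\kappa\,n^{-1/4}\log n .$$

**Proof:** Fix $\delta\in(0,\beta-1/2)$. By Lemma 4.2, the terms of $\sum_k\mathbb P(B_k)/k$ with $k<n^{1/2+\delta}$ contribute at most $Cn^{-1/4}(1+\delta\log n)$. The remaining terms contribute $(2\beta-1-2\delta+o(1))\kappa n^{-1/4}\log n$. Since $\delta$ is arbitrary, Lemma 4.3 reduces the claim to

$$\mathbb P\big(B_k\setminus(A[1,k-1]\cap A[k+1,M])\big)=o(n^{-1/4})\tag{4.8}$$

along every sequence with $n^{1/2+\delta}\le k\le M$.

By Lemma 4.2(i), if $I\subset[1,k]$ has length at least $\eta k$ and $F\in\mathcal H_I$, then

$$\mathbb P(B_k\cap F)\le C\eta^{-1/2}n^{-1/4}\,\mathbb P(F)^{1/2}.\tag{4.9}$$

Theorem 3.1, applied conditionally on the signs to families of the form (4.7), shows that $\mathbb P(A(J)^c)\to0$ uniformly over intervals $J$.

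Fix $\eta\in(0,1/4)$ and put $k'=\lfloor(1-\eta)k\rfloor$. Apply (4.9) to $A[k+1,M]^c$ with $I=[1,k]$, and to $A[1,k']^c$ with $I=[k'+1,k]$. Each of these events meets $B_k$ with probability $o(n^{-1/4})$.

It remains to treat the case where $A[1,k']$ holds and $A[1,k-1]$ fails. One of the walks then has its first minimizer over positions $0,\dots,k-1$ beyond $k'$. This implies the event $F$ that one of them has its first minimizer over positions $\lceil k/2\rceil,\dots,k-1$ beyond $k'$. Note that $F\in\mathcal H_{[1,\lceil k/2\rceil]}$.

Apply Lemma 4.1(iii) at the indices $\lfloor uk\rfloor$, $0<u\le1$, and then the invariance principle conditionally on the weights. Each walk, divided by $\sqrt{2k}$ and run on the time scale $k$, converges to Brownian motion. The arcsine law gives $\limsup\mathbb P(F)\le C\sqrt\eta$. By (4.9), now with an interval of length at least $k/2$,

$$\limsup n^{1/4}\,\mathbb P(B_k\cap F)\le C\eta^{1/4}.$$

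Letting $\eta\to0$ proves (4.8). ∎

**Proof of Theorem 4.1:** Relabel the observations in increasing order of $U_i$. This does not change the joint law of the signs and the draws. The error patterns are the sets (4.7) with $M=n$, so Lemma 4.4 with $\beta=1$ gives the result. ∎

**Proof of Theorem 4.2:** The upper bounds are Theorem 3.1 and Corollary 3.1.1. For the lower bounds, take $r\le n^{1/4}$ disjoint groups of $M=\lfloor n^{3/4}\rfloor$ indices. In each group form some or all of the sets (4.7), using the signs of that group. Let $\mathcal Y$ consist of all unions of one set from each group, ordered lexicographically. Then $T_N\ne T_n$ exactly when the two selections differ in some group.

Let $\mathcal G$ be generated by the $r$ unordered collections of pairs $(a_i,b_i)$, one for each group. Given $\mathcal G$, the groups are independent, and the steps within each group are exchangeable. If $q_l$ is the conditional probability of disagreement in group $l$, then

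$$\mathbb P(T_N\ne T_n)\ge\mathbb E\Big[1-\exp\Big(-\sum_{l\le r}q_l\Big)\Big].$$

Suppose that, for some number $p$, there are variables $\tilde q_l$ with

$$0\le\tilde q_l\le q_l,\qquad\mathbb E\tilde q_l\ge cp,\qquad\|\tilde q_l\|\le Cp.\tag{4.10}$$

By the Paley–Zygmund inequality, $\sum_l\tilde q_l$ exceeds half its mean with probability bounded away from zero. Hence

$$\mathbb P(T_N\ne T_n)\ge c\min(1,rp).\tag{4.11}$$

This is an average over the signs, so some fixed choice of signs also satisfies (4.11). By symmetry it is enough to check (4.10) for $l=1$.

For (4.1), keep only $y_0$ and $y_M$ in each group, and take $r=\min(\lfloor\log_2K\rfloor,\lfloor n^{1/4}\rfloor)$. Then $|\mathcal Y|\le K$ and $q_1=\mathbb P(B_M\mid\mathcal G)$. Since $\mathcal G\subset\mathcal H_{[1,M]}$, parts (i) and (iii) of Lemma 4.2 give (4.10) with $\tilde q_1=q_1$ and $p=n^{-1/4}$.

For (4.2), keep all the sets (4.7), and take $r=\min(d,\lfloor n^{1/4}\rfloor)$. Two indices in one group show at most three membership patterns, so $\mathrm{VC}(\mathcal Y)\le r$. Lemma 4.3, applied conditionally, gives $q_1\le\sum_{k\le M}\mathbb P(B_k\mid\mathcal G)/k$. Put

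$$\tilde q_1=\min\Big(q_1,\sum_{\sqrt n<k\le M}\mathbb P(B_k\mid\mathcal G)/k\Big),\qquad p=n^{-1/4}\log n .$$

Lemma 4.2(i) gives $\|\tilde q_1\|\le Cp$. Lemma 4.2(ii) and Lemma 4.4 give $\mathbb E\tilde q_1\ge\mathbb Eq_1-O(n^{-1/4})\ge cp$ for large $n$.

In both cases (4.11) is the required lower bound. ∎

## 5. CONCLUDING REMARKS

The restriction to zero-one loss cannot simply be dropped. Let $X_i=\sigma_i$ be fair signs, and minimize squared error over the grid $n^{-4/5}\mathbb Z\cap[-1,1]$, which has $K\le3n$ points. A minimizer is a grid point nearest to the resample mean. The two means differ by $\Delta_n/N+O_p(1/n)$. By (4.6) with $k=n$, this difference multiplied by $n^{3/4}$ converges in law to a variable that is almost surely nonzero. The two minimizers therefore differ with probability tending to one, although $n^{-1/4}\log K\to0$.

Theorem 3.1 also bounds the total variation distance between the two bootstrap distributions of the selected pattern. It shows that $B$ paired replicates give identical lists of patterns with probability at least $1-CBn^{-1/4}\log K$. These statements concern exact minimizers, and do not cover greedily grown trees.

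Our lower bounds, like (1.1), concern two resamples read from the same draws. They do not assert that the two bootstrap distributions are far apart.
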